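# ON THE BAHADUR REPRESENTATION FOR LONG-MEMORY LINEAR PROCESSES WITH HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

We study linear processes with coefficients $j^{-\beta}+O(j^{-\beta-1})$ whose innovations have a density of bounded variation and power tails of index $\alpha<2$, in the long-memory range $1<\alpha\beta<2$, $\beta\ne1$. On compact intervals, the empirical process is expanded into finitely many terms and a remainder that obeys a $\sqrt n$ central limit theorem. The $r$th term is governed by $\gamma_r=1+r(\alpha\beta-1)$. If $\gamma_r<\alpha$, it reduces to the polynomial form of Ho and Hsing. If $\alpha<\gamma_r<2$, it is produced by clusters of $r$ large innovations and has a $\gamma_r$-stable limit. We deduce a uniform Bahadur representation, the limit law of its remainder and second-order limit laws for trimmed means. For innovations with finite variance, we determine how many moments the known long-memory Bahadur exponent requires; $50/21$ always suffice.

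**1. Introduction.** Let $\varepsilon,\varepsilon_k$, $k\in\mathbb Z$, be independent and identically distributed (i.i.d.), and let

$$X_i=\sum_{j=0}^\infty a_j\varepsilon_{i-j}.$$

Write $F$, $f$ and $\xi_p$ for the distribution function, density and $p$th quantile of $X_0$. Write $F_n$, $\xi_{n,p}$ and $\bar X_n$ for the empirical distribution function, $p$th sample quantile and mean of $X_1,\dots,X_n$. The remainder in the representation of Bahadur [1] is

$$R_n(p)=\xi_{n,p}-\xi_p-\frac{p-F_n(\xi_p)}{f(\xi_p)}.$$

For i.i.d. observations, Kiefer [10] showed that $n^{3/4}R_n(p)$ has a mixed normal limit.

Suppose that $a_j$ behaves like $j^{-\beta}$ and $\mathbb P(|\varepsilon|>t)$ like $t^{-\alpha}$, where $0<\alpha<2$. With suitable centering, the process exists when $\alpha\beta>1$. Hesse [5] obtained a Bahadur representation for $\alpha\beta>2+\alpha$. For smooth innovations, Wu [17] reached Kiefer's rate when $\alpha\beta>2$; see Kulik [12] for optimal uniform rates under weak dependence. Under long memory, the representations of Ho and Hsing [6], Wu [17] and Csörgő and Kulik [2] assume four moments. They rest on the expansion of $F_n$ in polynomial forms of the innovations [6, 16].

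In the remaining range $1<\alpha\beta<2$, the leading term of $F_n-F$ is known. For $\beta<1$ it is $-f\bar X_n$ (Koul and Surgailis [11]; see also Hsing [8]). For $\beta>1$ it is asymptotically $\alpha\beta$-stable (Surgailis [14]; see Honda [7] for $\alpha<1$). Liu, Xiong and Xu [13] treat single functionals under general regular variation, and Xiong, Xu and Yu [19] treat the critical parameters. The $\alpha\beta$-stable law also arises for functionals whose linear term vanishes [13, 15]. To our knowledge, no counterpart of the full Ho–Hsing expansion has been available.

We give such an expansion and use it to study $R_n(p)$. Our assumptions are the following.

(A) $a_0\neq0$, $a_j=j^{-\beta}+O(j^{-\beta-1})$, and $\varepsilon$ has a density of bounded variation.

(B) $t^\alpha\,\mathbb P(\pm\varepsilon>t)\to c_\pm$ as $t\to\infty$, where $c_++c_->0$, and $\mathbb E\varepsilon=0$ if $\alpha>1$.

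(C) $0<\alpha<2$, $1<\alpha\beta<2$ and $\beta\ne1$.

Stable, Student and Pareto innovations, centered if $\alpha>1$, are included. Note that (C) forces $\beta>1/2$, and that $\alpha>1$ whenever $\beta<1$. Put

$$\gamma=\alpha\beta,\qquad d=\gamma-1,\qquad \gamma_r=1+rd,\qquad \kappa_r=\max\Big\{\frac12,\ 1-\frac{rd}{\max(\alpha,\gamma_r)}\Big\}.$$

The indices $\gamma_r$ have a simple meaning. An innovation of size $m^\beta$ displaces about $m$ observations. Groups of $r$ such innovations within distance $m$ of each other occur at the rate $m^{r-1}m^{-r\gamma}=m^{-\gamma_r}$. Their interaction therefore has tail index $\gamma_r$. When $\beta>1$, we obtain one stable term of each index $\gamma_1<\gamma_2<\cdots<2$. The terms with $r\ge2$ are not random multiples of fixed functions, in contrast to those of [6]. If both tails are heavy, no linear combination of values of $F_n$ removes them.

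We use the following notation. Let $\|\cdot\|_p$ be the $\mathcal L^p$ norm, $\mathcal F_k=\sigma(\varepsilon_l,\,l\le k)$ and $\mathcal P_k=\mathbb E(\cdot|\mathcal F_k)-\mathbb E(\cdot|\mathcal F_{k-1})$. The letter $K$ denotes a compact interval and $\eta$ an arbitrary positive number. For a function $G$, let $|G|_k=\max_{q\le k}\sup_x|G^{(q)}(x)|$, and let $|G|_{k,K}$ be the same quantity with $x\in K$. Let $\nu$ be the measure on $\mathbb R\setminus\{0\}$ with $\nu\{u:\pm u>t\}=c_\pm t^{-\alpha}$. Finally, put

$$\nabla_yG(x)=G(x-y)-G(x),\qquad \zeta_l(u)=\nabla_{a_lu}-\mathbb E\nabla_{a_l\varepsilon}.$$

These operators commute.

Section 2 states the expansion, Section 3 the results on sample quantiles and Section 4 those on trimmed means. The proofs occupy Sections 5 and 6.

**2. Empirical processes.** Under (A), $F$ has bounded derivatives of all orders; see Section 5.1. Define

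$$\Psi_\pm(x)=\int_0^\infty\big[F(x\mp t^{-\beta})-F(x)\pm\mathbf 1_{\beta<1}f(x)t^{-\beta}\big]\,dt,\qquad A=\lim_{m\to\infty}\Big(\sum_{j=0}^ma_j-\frac{m^{1-\beta}}{1-\beta}\Big),$$

$$V_n^\pm=\sum_{k=1}^n\big[(\varepsilon_k)_\pm^{1/\beta}-\mathbb E\varepsilon_\pm^{1/\beta}\big],\qquad L_n=\sum_{i=1}^n(X_i-A\varepsilon_i),$$

and

$$H_n(x)=-f(x)L_n+\Psi_+(x)V_n^++\Psi_-(x)V_n^-.$$

Our first result combines the leading terms of [11] and [14] in one formula.

THEOREM 1. *Assume* (A)–(C). *Then* $|n(F_n-F)-H_n|_{0,K}=O_{\mathbb P}(n^{\kappa_2+\eta})$, *and* $\kappa_2<1/\gamma$.

To go further, let $F_S$ be the distribution function of $\sum_{l\notin S}a_l\varepsilon_{-l}$, where $S$ is a finite nonempty set of lags. The Hoeffding decomposition of the indicator, which converges in $\mathcal L^2$, is

$$\mathbf 1_{X_i\le x}-F(x)=\sum_Sg_{i,S}(x),\qquad g_{i,S}=\prod_{l\in S}\zeta_l(\varepsilon_{i-l})\,F_S. \tag{1}$$

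The $r$th term of our expansion and the $r$th polynomial form of [6] are, respectively,

$$D_{n,r}(x)=\sum_{i=1}^n\sum_{|S|=r}g_{i,S}(x),\qquad Y_{n,r}=\sum_{i=1}^n\sum_{|S|=r}\prod_{l\in S}a_l\varepsilon_{i-l}.$$

A *cluster* is a point $z=(t,u)$ with $0=t_1<t_2<\dots<t_r$ and $u\in(\mathbb R\setminus\{0\})^r$. Let $\Pi_r$ be a Poisson random measure on the set of clusters, with intensity $\Lambda_r=dt_2\cdots dt_r\,\nu(du_1)\cdots\nu(du_r)$. Set

$$\Phi_r(z;x)=\int_0^\infty\prod_{l=1}^r\nabla_{u_l(y+t_l)^{-\beta}}F(x)\,dy,\qquad Z_r(x)=\int\Phi_r(z;x)\,(\Pi_r-\Lambda_r)(dz). \tag{2}$$

THEOREM 2. *Assume* (A)–(C) *and let* $r\ge1$.

(i) *We have* $\big|n(F_n-F)-\sum_{q<r}D_{n,q}\big|_{0,K}=O_{\rm a.s.}(n^{\kappa_r+\eta})$.

(ii) *If* $\gamma_r<\alpha$, *then* $|D_{n,r}-(-1)^rF^{(r)}Y_{n,r}|_{0,K}=O_{\mathbb P}(n^{\kappa_r-c})$ *for some* $c>0$.

(iii) *If* $\alpha<\gamma_r<2$, *then* (2) *defines a* $\gamma_r$*-stable process, and for every* $k$,

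$$n^{-1/\gamma_r}D_{n,r}\Rightarrow Z_r\qquad\text{in }C^k(K).$$

*The variable* $Z_r(x)$ *is nondegenerate if* $0<F(x)<1$. *If* $r\ge2$ *and* $c_+c_->0$, *then* $\int Z_r\,d\mu$ *is nondegenerate for every finite signed measure* $\mu\neq0$ *on* $K$.

(iv) *If* $\gamma_r>2$, *then* $n^{-1/2}[n(F_n-F)-\sum_{q<r}D_{n,q}]$ *converges weakly in* $D(K)$ *to a continuous centered Gaussian process.*

REMARK 1. By (iv), $\lfloor1/(\alpha\beta-1)\rfloor$ terms suffice to reach a Gaussian remainder. Case (ii) is empty when $\beta>1$. For the boundary values $\gamma_r\in\{\alpha,2\}$ we prove only the bound (i). We do not study the limit law of $Y_{n,r}$ for $r\ge2$.

EXAMPLE 1. For Cauchy innovations and $\beta=1.3$, the expansion has three terms. Their limits are stable with indices $1.3$, $1.6$ and $1.9$.

**3. Sample quantiles.** In this section and the next, $0<p_0<p_1<1$ and we assume that $f>0$ on $[\xi_{p_0},\xi_{p_1}]$. For $\beta<1$ we include the correction term found by Wu [17], and write

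$$R_n^*(p)=R_n(p)-\mathbf 1_{\beta<1}\frac{f'(\xi_p)}{2f(\xi_p)}\bar X_n^2.$$

Let $\tilde\Pi$ be a compensated Poisson measure with intensity $dt\,\nu(du)$, $t\le1$. Define

$$Z^\pm=\iint\mathbf 1_{t>0}\,u_\pm^{1/\beta}\,d\tilde\Pi,\qquad Z(x)=\Psi_+(x)Z^++\Psi_-(x)Z^-,$$

$$U=\begin{cases}-Z(\xi_p)/f(\xi_p),&\beta>1,\\[2pt] (1-\beta)^{-1}\iint\big[(1-t)^{1-\beta}-(-t)_+^{1-\beta}\big]u\,d\tilde\Pi,&\beta<1,\end{cases}$$

and

$$\theta=\frac d{\max(\alpha,\gamma)}=1-\kappa_1<\frac12,\qquad \lambda=\min\Big\{\theta+\frac d\gamma,\ \frac{1+\theta}2\Big\}.$$

THEOREM 3. *Assume* (A)–(C).

(i) *We have* $\sup_{p_0\le p\le p_1}|R_n^*(p)|=O_{\rm a.s.}(n^{-\lambda+\eta})$.

(ii) *For fixed* $p\in[p_0,p_1]$, *we have* $n^\theta(\xi_{n,p}-\xi_p)\Rightarrow U$ *and*

$$f(\xi_p)R_n^*(p)=n^{-\theta-d/\gamma}Q_n+n^{-(1+\theta)/2}G_n,$$

*where, for a standard normal* $\mathcal N$ *independent of* $\tilde\Pi$,

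$$(Q_n,G_n)\Rightarrow\Big(-UZ'(\xi_p)-\tfrac12\mathbf 1_{\beta>1}f'(\xi_p)U^2,\ \sqrt{f(\xi_p)|U|}\,\mathcal N\Big).$$

(iii) *Suppose that* $\lambda=(1+\theta)/2$, *or that*

$$2f\Psi_\pm'\ne\mathbf 1_{\beta>1}f'\Psi_\pm\quad\text{at }\xi_p\text{ for a sign with }c_\pm>0. \tag{3}$$

*Then the limit law of* $n^\lambda R_n^*(p)$ *has no atom at zero, and* $\limsup_n\log|R_n^*(p)|/\log n=-\lambda$ *almost surely.*

REMARK 2. Condition (3) holds if $f$ attains its maximum at $\xi_p$. Indeed, then $f'(\xi_p)=0$ and $\Psi_\pm'(\xi_p)=\int_0^\infty[f(\xi_p\mp t^{-\beta})-f(\xi_p)]\,dt<0$. This covers the median for symmetric stable innovations.

REMARK 3. For $\beta>1$ there is a phase transition at $\alpha\beta=3/2$. Below it, the limit is a quadratic form in two stable variables. Above it, the limit is mixed normal and $\lambda=1-1/(2\alpha\beta)$. For $\beta<1$ the transition occurs at $\beta-1/\alpha=\beta/(\beta+2)$. Since $(1+\theta)/2<3/4$, the threshold $\alpha\beta=2$ for Kiefer's rate in Example 1 of [17] cannot be lowered.

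The stable term also matters when the variance is finite. For $1/2<\beta<1$, Theorem 3 of [17] assumes $\mathbb E\varepsilon^4<\infty$ and bounds $R_n^*$ by $n^{-\lambda_0}$ times a slowly varying function, where $\lambda_0=\min(3\beta-3/2,\ \beta/2+1/4)$. Put

$$\alpha_0(\beta)=\max\Big\{2,\ \min\Big(\frac1{2\beta(1-\beta)},\ \frac4{\beta(1+2\beta)}\Big)\Big\}.$$

The largest value of $\alpha_0$ is $\alpha_0(7/10)=50/21$.

THEOREM 4. *Assume* (A), $1/2<\beta<1$ *and* $\mathbb E\varepsilon=0$.

(i) *If* $\mathbb E|\varepsilon|^{\alpha_0(\beta)}<\infty$, *then* $\sup_{p_0\le p\le p_1}|R_n^*(p)|=O_{\rm a.s.}(n^{-\lambda_0+\eta})$.

(ii) *If* (B) *holds with* $2<\alpha<\alpha_0(\beta)$ *and* (3) *holds, then* $\mathbb P(|R_n^*(p)|>n^{-\lambda_0+c})\to1$ *for some* $c>0$.

**4. Trimmed means and other $L$-statistics.** For a finite signed measure $w\ne0$ on $[p_0,p_1]$, let

$$T_n=\int(\xi_{n,p}-\xi_p)\,w(dp).$$

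A uniform $w$ gives the trimmed mean, and adding atoms at the endpoints gives the Winsorized mean. Let $\mu$ be the image of $w(dp)/f(\xi_p)$ under $p\mapsto\xi_p$.

THEOREM 5. *Assume* (A)–(C), *and let* $T_n^*=nT_n+\int H_n\,d\mu$.

(i) *If* $\alpha<2\alpha\beta-1<2$, *then* $n^{-1/(2\alpha\beta-1)}T_n^*\Rightarrow-\int Z_2\,d\mu$. *If* $c_+c_->0$, *this limit is nondegenerate for every* $w\neq 0$.

(ii) *If* $\alpha\beta>3/2$, *then* $n^{-1/2}T_n^*\Rightarrow N(0,\sigma^2)$ *for some* $\sigma\ge0$.

REMARK 4. Any four quantiles admit nontrivial weights for which $\mu$ annihilates $f$, $\Psi_+$ and $\Psi_-$. Then $T_n^*=nT_n$, so the statistic itself has the limit in Theorem 5. In case (i) with $c_+c_->0$, no further restriction on the weights improves the rate.

**5. Proofs of Theorems 1 and 2.** We separate a martingale part from a smooth part, as in [17, 18]. For a large fixed integer $J$, write

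$$n(F_n-F)=M_n+N_n,\qquad M_n=\sum_{j<J}M_{n,j},\qquad M_{n,j}(x)=\sum_{i=1}^n\mathcal P_{i-j}\mathbf 1_{X_i\le x}. \tag{4}$$

The operator $\mathcal P_{i-j}$ selects the terms of (1) with $\min S=j$, so $N_n$ collects those with $\min S\ge J$. The use of $\mathcal L^p$ martingale bounds with $p<2$ for such terms follows [8, 11, 14]. Conditions (A)–(C) are in force throughout this section.

5.1. *Basic inequalities.* The distributional derivative of the density of $\varepsilon$ is a finite measure. Hence convolution with the law of $a_l\varepsilon$, $a_l\ne0$, gains one derivative. It follows that $\sup_{|S|\le r}|F_S|_k<\infty$ for all $r$ and $k$, and that all derivatives of $F$ are bounded and integrable. For a given $r$, we choose $J$ so that the distribution function of $\sum_{l<J}a_l\varepsilon_{-l}$ has $r+4$ bounded derivatives.

We shall use

$$|\nabla_yG|_k\le2(1\wedge|y|)|G|_{k+1},\qquad |\rho_yG|_k\le2(|y|\wedge y^2)|G|_{k+2}, \tag{5}$$

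where $\rho_yG=\nabla_yG+yG'$. By (B), for $p>\alpha$,

$$\mathbb E(1\wedge|a_l\varepsilon|)^p\le C(l+1)^{-\gamma},\qquad \mathbb E|\varepsilon|^p\mathbf 1_{|\varepsilon|\le t}\le Ct^{p-\alpha}. \tag{6}$$

The inequality

$$|G|_{k,K}\le C\sum_{q\le k+1}\int_K|G^{(q)}(x)|\,dx \tag{7}$$

turns pointwise moment bounds on derivatives into moment bounds for $|G|_{k,K}$. It also provides smooth versions of the series below.

For martingale differences $d_k$ and $1\le p\le2$, the inequality of von Bahr and Esseen [20] reads

$$\mathbb E\Big|\sum_kd_k\Big|^p\le2\sum_k\mathbb E|d_k|^p. \tag{8}$$

LEMMA 1. *Let* $1\le p\le2$, *and let* $Y_i=Y(\dots,\varepsilon_{i-1},\varepsilon_i)$ *be centered, with* $\|\mathcal P_{i-j}Y_i\|_p\le\vartheta_j$. *Put* $\Sigma_n=Y_1+\dots+Y_n$.

(i) *We have* $\|\Sigma_n\|_p\le2n^{1/p}\sum_j\vartheta_j$. *If* $\vartheta_j=O(j^{-v/p})$ *with* $1<v<p$, *then* $\|\Sigma_n\|_p=O(n^{1-(v-1)/p})$.

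(ii) *If* $\|\Sigma_n\|_p=O(n^h)$ *with* $h\ge1/p$, *then* $\Sigma_n=O_{\rm a.s.}(n^{h+\eta})$. *This also holds for* $Y_i$ *with values in* $C^k(K)$.

PROOF. By (8), $\|\Sigma_n\|_p^p\le2\sum_{k\le n}(\sum_{i=1}^n\vartheta_{i-k})^p$, where $\vartheta_j=0$ for $j<0$. This is at most $2n(\sum_j\vartheta_j)^p$. In the second case of (i), the ranges $k\ge-n$ and $k<-n$ each contribute $O(n^{p+1-v})$.

For (ii), splitting into dyadic blocks gives

$$\Big\|\max_{n\le2^l}|\Sigma_n|\Big\|_p\le\sum_{j\le l}2^{(l-j)/p}\|\Sigma_{2^j}\|_p=O(l2^{lh});$$

see Lemma 4 of [17]. The Borel–Cantelli lemma completes the proof. □

We shall also use Hannan's theorem [4]: if $p=2$ and $\sum_j\vartheta_j<\infty$, then $\Sigma_n/\sqrt n$ has a centered normal limit.

5.2. *The martingale part.*

LEMMA 2. *For* $q>2$, $h\ge1/n$ *and all* $x$,

$$\Big\|\sup_{0\le y\le h}|M_{n,j}(x+y)-M_{n,j}(x)|\Big\|_q\le\begin{cases}C\sqrt{nh},&j=0,\\ C\sqrt n\,h,&j\ge1.\end{cases} \tag{9}$$

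*Consequently,* $M_n/\sqrt n$ *is tight in* $D(K)$ *with continuous limits, and* $|M_n|_{0,K}=O_{\rm a.s.}(n^{1/2+\eta})$. *Moreover, for* $0<v<1$,

$$\sup_{x\in K,\ |y|\le n^{-v}}|M_n(x+y)-M_n(x)|=O_{\rm a.s.}(n^{(1-v)/2+\eta}). \tag{10}$$

PROOF. For an interval $I$, we have $\mathbb P(X_i\in I|\mathcal F_{i-1})\le C|I|$. By Rosenthal's inequality for martingales [3], the increment of $M_{n,0}$ over $I$ has $\mathcal L^q$ norm at most $C\sqrt{n|I|}$, provided that $|I|\ge1/n$.

Bisect $[x,x+h]$ repeatedly until the mesh lies in $[1/n,2/n)$. The maximum over the resulting grid has norm at most $C\sum_k2^{k/q}(nh2^{-k})^{1/2}\le C\sqrt{nh}$. Passing to all points costs $O(1)$, since $nF_n$ is nondecreasing and $nF_n-M_{n,0}$ is $Cn$-Lipschitz.

For $j\ge1$, the martingale differences over $I$ are bounded by $C|I|$, and the same chaining applies to the continuous process $M_{n,j}$. The consequences follow from (9) and $\|M_n(x)\|_q\le C\sqrt n$, by covering $K$ with short intervals and taking $q$ large. □

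5.3. *The smooth part.*

LEMMA 3. *Let* $1\le p\le2$ *and* $p>\alpha$. *For every* $k$,

$$\sup_x\Big\|\frac{d^k}{dx^k}\sum_{|S|=r,\ \min S=j}g_{i,S}(x)\Big\|_p\le C(j+1)^{-\gamma_r/p}. \tag{11}$$

*If* $j\ge J$ *and* $k\le3$, *the same bound holds for the sum over* $|S|\ge r$, $\min S=j$.

PROOF. By (5), (6) and independence,

$$\|g_{i,S}^{(k)}(x)\|_p^p\le C\prod_{l\in S}(l+1)^{-\gamma}. \tag{12}$$

Write $S=\{j_1<\dots<j_r\}$. Fix $j_1,\dots,j_{q-1}$, and consider the sum of all terms with a given $j_q$. It involves only the fixed lags and the lags $l\ge j_q$, and it is centered in $\varepsilon_{i-j_q}$. These sums are therefore martingale differences as $j_q$ decreases. Applying (8) for $q=2,\dots,r$ bounds the $p$th power of the left side of (11) by

$$C(j+1)^{-\gamma}\Big(\sum_{l>j}l^{-\gamma}\Big)^{r-1}\le C(j+1)^{-\gamma_r}.$$

For the second assertion, group the sets $S$ according to the set $S_0$ of their $r$ smallest elements. The sum over one group is obtained from $\mathbf 1_{X_i\le x}$ by centering in the lags of $S_0$ and integrating out the other lags below $j_r$. It equals

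$$\Big[\prod_{l\in S_0}\zeta_l(\varepsilon_{i-l})\,G\Big]\Big(x-\sum_{l>j_r}a_l\varepsilon_{i-l}\Big),$$

where $G$ is the distribution function of $\sum_{l<j_r,\,l\notin S_0}a_l\varepsilon_{-l}$. Since $j_1\ge J$, we have $|G|_{r+3}\le C$. Thus (12) and the martingale property hold for the groups, and the same argument applies. □

LEMMA 4. *We have*

$$\Big|N_n-\sum_{q<r}D_{n,q}\Big|_{2,K}=O_{\rm a.s.}(n^{\kappa_r+\eta}), \tag{13}$$

*and the left side is* $O_{\mathbb P}(\sqrt n)$ *if* $\gamma_r>2$. *If* $\beta<1$, *then*

$$|D_{n,1}+n\bar X_nf|_{2,K}=O_{\rm a.s.}(n^{1/\gamma+\eta}). \tag{14}$$

PROOF. Use Lemmas 1 and 3 together with (7). The part of $D_{n,q}$ with $\min S<J$ is $O(\sqrt n)$ in $\mathcal L^2$. What remains in (13) is the sum over $|S|\ge r$, $\min S\ge J$. There are three cases.

- If $\gamma_r>2$, take $p=2$. The bound is $O(\sqrt n)$.
- If $\alpha<\gamma_r\le2$, take $p$ just below $\gamma_r$. The bound is $O(n^{1/p})$.
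- If $\gamma_r\le\alpha$, take $p$ just above $\alpha$. The bound is $O(n^{1-rd/p})$.

Lemma 1(ii) applies in each case and gives (13).

If $\beta<1$, then $\mathbb E\varepsilon=0$. With $y=a_j\varepsilon_{i-j}$,

$$g_{i,\{j\}}+yf=(\rho_y-\mathbb E\rho_y)F_{\{j\}}+y\,(F-F_{\{j\}})'.$$

Let $1\le p<\gamma$, so that $p<\alpha<2p$. Then $\mathbb E(|y|\wedge y^2)^p=O(j^{-\gamma})$. Also $|F-F_{\{j\}}|_k=O(j^{-\beta})$. So Lemma 1 applies with the summable sequence $\vartheta_j=O(j^{-\gamma/p}+j^{-2\beta})$. Letting $p\uparrow\gamma$ gives (14). □

5.4. *The first term.*

LEMMA 5. *We have* $D_{n,1}=H_n+\Gamma_n+E_n$, *where* $|E_n|_2=O_{\mathbb P}(n^{(1-2d/\alpha)_++\eta})$. *The function* $\Gamma_n$ *and each of its derivatives is a sum as in Lemma 1, with* $p=2$ *and a summable* $(\vartheta_j)$ *not depending on* $x$. *If* $\beta>1$, *then* $L_n=o_{\mathbb P}(n^{1/\gamma})$.

PROOF. By (5) and (6), $|F-F_{\{j\}}|_k=O(j^{-\gamma/2})$. Replacing $F_{\{j\}}$ by $F$ in $g_{i,\{j\}}$ therefore changes it by $O(j^{-\gamma})$ in $\mathcal L^2$, and likewise its derivatives. We put this change into $\Gamma_n$.

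Define

$$h(u;x)=\sum_{j\ge0}\rho_{a_ju}F(x)-Auf(x)=\lim_{m\to\infty}\Big\{\sum_{j\le m}\nabla_{a_ju}F(x)+uf(x)\frac{m^{1-\beta}}{1-\beta}\Big\}.$$

Then $\mathbb Eh(\varepsilon;x)=\sum_j\mathbb E\nabla_{a_j\varepsilon}F(x)$. This follows from Fubini's theorem, applied to the first expression if $\beta<1$ and to the second if $\beta>1$. Collecting the terms that contain each $\varepsilon_k$ gives

$$\sum_{i=1}^n\sum_{j\ge0}\zeta_j(\varepsilon_{i-j})F=-fL_n+\sum_{k=1}^n\big[h(\varepsilon_k;\cdot)-\mathbb Eh(\varepsilon;\cdot)\big]+E_n,$$

$$E_n=\sum_{k\le n}\pm\sum_{j\in I_k}\rho_{a_j\varepsilon_k}F.$$

Here $I_k=(n-k,\infty)$ with a minus sign for $k\ge1$, and $I_k=(-k,n-k]$ with a plus sign for $k\le0$. For $q$ just below $\alpha/2$, we have $q<1<2\beta q$, and (5) yields

$$\mathbb E|E_n|_2^q\le C\sum_k\Big(\sum_{j\in I_k}a_j^2\Big)^q\le C\sum_{m=1}^nm^{(1-2\beta)q}+C\sum_{m>n}(nm^{-2\beta})^q. \tag{15}$$

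Since $2/\alpha+1-2\beta=1-2d/\alpha$, the bound on $E_n$ follows.

Next, by a change of variables,

$$u_+^{1/\beta}\Psi_+(x)+u_-^{1/\beta}\Psi_-(x)=\lim_{m\to\infty}\Big\{\int_0^m\nabla_{ut^{-\beta}}F(x)\,dt+uf(x)\frac{m^{1-\beta}}{1-\beta}\Big\}.$$

For large $j$ we have $a_j=(j+O(1))^{-\beta}$. The total variation of $t\mapsto F^{(k)}(x-ut^{-\beta})$ is at most $\int|F^{(k+1)}|$. Hence $h(u;x)$ differs from the last display by a function which, like each of its $x$-derivatives, is bounded uniformly in $(u,x)$. We put the centered i.i.d. sum of these differences into $\Gamma_n$. This proves the decomposition.

Finally, if $\beta>1$, then $L_n=\sum_k\pm\varepsilon_k\sum_{j\in I_k}a_j$. Take $q$ just below $\alpha$, and use (8) if $\alpha>1$ and subadditivity otherwise. The computation in (15), with $\beta$ in place of $2\beta$, gives $L_n=O_{\mathbb P}(n^{(1-d/\alpha)_++\eta})$. This suffices, because $1-d/\alpha<1-d/\gamma=1/\gamma$. □

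5.5. *Clusters.* We now prove Theorem 2(iii). Put $m=n^{1/\gamma_r}$ and fix $p_*$ with $\max(1,\alpha)<p_*<\gamma_r$.

*Step 1: the limit.* The inequality $\gamma_r>\alpha$ implies $r\beta>1$. By (5), the integrand of $\Phi_r$ and its $x$-derivatives are bounded by constant multiples of

$$\varphi_y(z)=\prod_{l=1}^r\big(1\wedge|u_l|(y+t_l)^{-\beta}\big).$$

So $\Phi_r$ is finite and continuous in $z$. Direct integration gives $\int\varphi_y^p\,d\Lambda_r=Cy^{-\gamma_r}$ for $p>\alpha$. By Minkowski's inequality,

$$\int_0^1\varphi_y\,dy\in\mathcal L^2(\Lambda_r),\qquad\int_1^\infty\varphi_y\,dy\in\mathcal L^{p_*}(\Lambda_r). \tag{16}$$

Compensated Poisson integration maps $\mathcal L^p(\Lambda_r)$ continuously into $\mathcal L^p(\mathbb P)$ for $1\le p\le2$. Thus $Z_r$ is well defined, and it has a smooth version by (7).

The map $(t,u)\mapsto(ct,c^\beta u)$ multiplies $\Phi_r$ by $c$ and the $\Lambda_r$-measure of a set by $c^{-\gamma_r}$. So the Lévy measures of $Z_r$ are homogeneous of order $-\gamma_r$, and $Z_r$ is $\gamma_r$-stable.

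*Step 2: truncation.* Fix $0<\delta<1$, and call an innovation *large* if its modulus exceeds $\delta m^\beta$. Let $D_n^\delta$ be obtained from $D_{n,r}$ by keeping only the sets $S\subset[\delta m,m/\delta]$ and replacing each $\zeta_l(u)$ by

$$\zeta_l^\delta(u)=\mathbf 1_{|u|>\delta m^\beta}\nabla_{a_lu}-\mathbb E\big(\mathbf 1_{|\varepsilon|>\delta m^\beta}\nabla_{a_l\varepsilon}\big). \tag{17}$$

Both $\zeta_l^\delta(\varepsilon)$ and $\zeta_l(\varepsilon)-\zeta_l^\delta(\varepsilon)$ are centered, so the proof of Lemma 3 applies to $D_{n,r}-D_n^\delta$.

Consider its terms with $\min S=j=ym$, where $y\ge\delta$. In each of them, either some lag exceeds $m/\delta$ or some factor is $\zeta_l-\zeta_l^\delta$. In the first case, the bound on the $p$th moment gains a factor $(\delta y)^d$. In the second, by (6), it gains a factor $(\delta y^{-\beta})^{p-\alpha}$. Hence (11) holds for the difference with an extra factor $\omega_{\delta,p}(j/m)$. Here $\omega_{\delta,p}(y)=1$ for $y<\delta$, and

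$$\omega_{\delta,p}(y)=1\wedge\big[(\delta y)^{d/p}+(\delta y^{-\beta})^{1-\alpha/p}\big],\qquad y\ge\delta.$$

Apply Lemma 1(i) with $p=2$ to the terms with $j\le m$, and with $p=p_*$ to the others. Since $n^{1/p}=m^{\gamma_r/p}$, we obtain

$$\limsup_n\frac{\mathbb E|D_{n,r}-D_n^\delta|_{k,K}}m\le C\int_0^1y^{-\gamma_r/2}\omega_{\delta,2}(y)\,dy+C\int_1^\infty y^{-\gamma_r/p_*}\omega_{\delta,p_*}(y)\,dy. \tag{18}$$

The constant does not depend on $\delta$, and the right side tends to zero with $\delta$ by dominated convergence. The same estimate with $\omega\equiv1$ gives $\mathbb E|D_{n,r}|_{k+1,K}=O(m)$. So $D_{n,r}/m$ is tight in $C^k(K)$.

*Step 3: removing the compensators.* Constants may now depend on $\delta$. An innovation is large with probability $O(m^{-\gamma})$. Consider the sets of $q$ times in $[-m/\delta,n]$ that have diameter $O(m)$ and carry only large innovations. Their expected number is

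$$O(nm^{q-1}m^{-q\gamma})=O(m^{(r-q)d}). \tag{19}$$

Multiply out the factors (17), and write $D_n^\delta=\sum_{q=0}^rW_q$, where $W_q$ collects the terms with $q$ random factors. For $q\ge1$ we have $W_q=\sum_{|T|=q}v_T$, where $T$ runs over sets of times of diameter at most $m/\delta$. The variable $v_T$ depends only on $(\varepsilon_k)_{k\in T}$, and it vanishes unless all of these are large.

Given $T$, there are $O(m)$ relevant values of $i$. Each deterministic factor, summed over its lag, contributes $O(m^{-d})$. So $|v_T|\le Cm^{1-(r-q)d}$. Only intersecting sets are correlated, and their union has at least $q$ points. By (19),

$$\operatorname{Var}W_q(x)\le Cm^{2-2(r-q)d}\,m^{(r-q)d}=o(m^2),\qquad q<r.$$

Since $\mathbb ED_n^\delta=0$, it follows that $D_n^\delta(x)=W_r(x)-\mathbb EW_r(x)+o_{\mathbb P}(m)$.

*Step 4: the Poisson limit.* For $T=\{k_1>\dots>k_r\}$, put $t_l=(k_1-k_l)/m$ and $u_l=\varepsilon_{k_l}/m^\beta$. If $1\le k_1\le n-m/\delta$, then $v_T(x)/m$ is a Riemann sum for

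$$\Phi_r^\delta(z;x)=\mathbf 1_{\min_l|u_l|>\delta}\int\mathbf 1_{\delta\le y\le1/\delta-t_r}\prod_{l=1}^r\nabla_{u_l(y+t_l)^{-\beta}}F(x)\,dy.$$

The error tends to zero uniformly for bounded $u$, because $a_l\sim l^{-\beta}$ and $|F_S-F|_0\to0$ as $\min S\to\infty$. The other values of $k_1$ form a fraction $O(m/n)$ of the total.

Fix a linear combination of evaluations at finitely many points $x$, and keep the same symbols for it. The measures $m^\gamma\mathbb P(\varepsilon/m^\beta\in\cdot)$ converge weakly to $\nu$ on $\{|u|>\delta\}$. Also $v_T/m$ is bounded and $nm^{r-1}m^{-r\gamma}=1$. Therefore

$$\sum_T\mathbb E(v_T/m)^q\to\int(\Phi_r^\delta)^q\,d\Lambda_r,\qquad q\ge2.$$

The joint cumulant of $v_{T_1}/m,\dots,v_{T_q}/m$ vanishes unless the intersection graph of $T_1,\dots,T_q$ is connected. It is bounded by a constant times the probability that all innovations in $\bigcup_lT_l$ are large. If the sets are not all equal, their union has at least $r+1$ points. By (19), such terms contribute $O(m^{-d})$ in total. If the sets are all equal, the cumulant differs from the moment by $O(m^{-2r\gamma})$, which is negligible after summation.

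Thus the cumulants of $(W_r-\mathbb EW_r)/m$ converge to those of $Z_r^\delta=\int\Phi_r^\delta\,d(\Pi_r-\Lambda_r)$. This is a centered compound Poisson variable with bounded jumps, so it is determined by its moments. Hence $D_n^\delta/m\Rightarrow Z_r^\delta$. By (16) and dominated convergence, $Z_r^\delta\to Z_r$ in $\mathcal L^1$ as $\delta\to0$. Together with (18) and tightness, this proves the convergence in (iii).

*Step 5: nondegeneracy.* If $r=1$, then $\beta>1$ and $\Phi_1=u_+^{1/\beta}\Psi_++u_-^{1/\beta}\Psi_-$. The claim follows because $\Psi_+(x)<0<\Psi_-(x)$ when $0<F(x)<1$.

Let $r\ge2$ and suppose that $\int Z_r\,d\mu$ is degenerate. By continuity, $\int\Phi_r(z;x)\,\mu(dx)=0$ for every $z$ in the support of $\Lambda_r$. Put $G(y)=\int F(x-y)\,\mu(dx)$. Divide the identity by $u_2\cdots u_r$ and let these variables tend to zero. Then let $t_2,\dots,t_r$ tend to a common value $t>0$. Dominated convergence gives

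$$\int_0^\infty\big[G^{(r-1)}(u_1y^{-\beta})-G^{(r-1)}(0)\big](y+t)^{-v}\,dy=0,\qquad v=(r-1)\beta.$$

The integral converges absolutely because $r\beta>1$. Insert $(y+t)^{-v}=\Gamma(v)^{-1}\int_0^\infty s^{v-1}e^{-s(y+t)}\,ds$ and use the uniqueness of Laplace transforms twice. The bracket must vanish identically. Since $G$ is bounded, it is then constant on each half-line charged by $\nu$.

This is impossible if $\mu$ is a point mass at $x$ with $0<F(x)<1$. If $c_+c_->0$, it gives $\int f(x-y)\,\mu(dx)=0$ for all $y$. The Fourier transform of $\mu$ then vanishes near the origin. It is an entire function, so $\mu=0$. □

5.6. *Remaining proofs.*

PROOF OF THEOREM 1. Combine (4), Lemma 2, (13) with $r=2$ and Lemma 5. We have $\kappa_2<1/\gamma$ because $\gamma<2$, $\gamma<\gamma_2$ and $2d/\alpha>d/\gamma$. □

PROOF OF THEOREM 2(i), (iv). Part (i) follows from (4), Lemma 2 and (13). In (iv), Lemma 3 with $p=2$ verifies Hannan's condition, which gives convergence of the finite-dimensional distributions. Tightness and continuity of the limit follow from Lemmas 2 and 4. □

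PROOF OF THEOREM 2(ii). Here $\beta<1<\alpha$ and $\kappa_r=1-rs$, where $s=\beta-1/\alpha$. Let $N=n^{1-b}$ with a small $b>0$. All bounds below are in the norm $|\cdot|_{0,K}$, by (7).

First consider the terms with $\min S\le N$. For $D_{n,r}$, use (11) with $p$ just above $\alpha$. For $Y_{n,r}$, the proof of (11) with $p$ just below $\alpha$ gives $\vartheta_j=O(j^{-\beta+(r-1)(1/p-\beta)})$. By Lemma 1(i), both contributions are

$$O_{\mathbb P}(n^{1/\alpha+\eta}N^{1-\gamma_r/\alpha})=O_{\mathbb P}(n^{\kappa_r-b(1-\gamma_r/\alpha)+\eta}).$$

For $\min S>N$, write $\zeta_l(u)=-a_lu\,\frac d{dx}-\mathbb E\rho_{a_l\varepsilon}+\rho_{a_lu}$ and multiply out. Take the terms with $r_1$, $r_2$ and $r_3$ factors of these three kinds. Fix the times $k$ of the factors of the third kind, and condition on the corresponding innovations. Let $p$ be just below $\alpha$. Apply (8) to the factors of the first kind, and the triangle inequality to the other lags and to $i$. The conditional $\mathcal L^1$ norm is at most

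$$CnN^{r_1(1/p-\beta)}N^{-r_2d}\prod_k\varepsilon_k^2\max(N,-k)^{-2\beta}.$$

Now take $q$th moments, with $q$ just below $\alpha/2$, and sum over the times $k\le n$. By Jensen's inequality and subadditivity, the total is

$$O_{\mathbb P}\big(nN^{r_1(1/p-\beta)}N^{-r_2d}(n^{1/q}N^{-2\beta})^{r_3}\big).$$

As $b\to0$, $p\to\alpha$ and $q\to\alpha/2$, the exponent of $n$ tends to $1-(r_1+\alpha r_2+2r_3)s$. This is less than $\kappa_r$ unless $r_1=r$. When $r_1=r$, the error from replacing $F_S$ by $F$ carries an extra factor $O(N^{-\beta})$. What remains is the part of $(-1)^rF^{(r)}Y_{n,r}$ with $\min S>N$. □

**6. Proofs of Theorems 3–5.** Choose $K$ so that it contains $[\xi_{p_0},\xi_{p_1}]$ in its interior and $f>0$ on $K$. Write $\xi=\xi_p$, $\Delta=\xi_{n,p}-\xi_p$ and

$$b_n=n^{-\theta},\qquad c_n=n^{-d/\gamma},\qquad N_n^*=N_n+\mathbf 1_{\beta<1}\,n\bar X_nf.$$

If $\beta>1$, then $b_n=c_n$. If $\beta<1$, then $b_n^2=o(c_n)$ and $c_n=o(b_n)$.

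6.1. *Local fluctuations.* Let $\hat Z_n=N_n^*/(nc_n)$. Put $U_n=\bar X_n/b_n$ if $\beta<1$, and $U_n=-\hat Z_n(\xi)/f(\xi)$ if $\beta>1$. Define

$$B_n(t)=\frac{M_n(\xi+tb_n)-M_n(\xi)}{\sqrt{nb_n}}.$$

LEMMA 6. *Under* (A)–(C), $(\hat Z_n,U_n,B_n)\Rightarrow(Z,U,\sqrt{f(\xi)}\,B)$, *where* $B$ *is a two-sided Brownian motion independent of* $(Z,U)$. *The first coordinate converges in* $C^2(K)$ *and the third in* $D[-t,t]$ *for every* $t>0$.

PROOF. By (13) with $r=2$ and Lemma 5,

$$\hat Z_n=n^{-1/\gamma}(\Psi_+V_n^++\Psi_-V_n^-)+o_{\mathbb P}(1)\qquad\text{in }C^2(K).$$

For $\beta<1$ we have also used $\sum_{k=1}^n\varepsilon_k=O_{\mathbb P}(n^{1/\alpha})=o_{\mathbb P}(n^{1/\gamma})$. The convergence $(\hat Z_n,U_n)\Rightarrow(Z,U)$ is now the classical limit theorem for weighted sums of i.i.d. variables. It comes from the convergence of the points $(k/n,n^{-1/\alpha}\varepsilon_k)$ to a Poisson measure with intensity $dt\,\nu(du)$; see [9].

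To obtain independence, put

$$\tau=n^{1/\alpha}/\log n,\qquad \pi=\mathbb P(|\varepsilon|>\tau),\qquad \mathcal G_n=\sigma(\varepsilon_k\mathbf 1_{|\varepsilon_k|>\tau},\ k\in\mathbb Z).$$

The centered contribution of the innovations with $|\varepsilon_k|\le\tau$ to $V_n^\pm$ has variance $O(n\tau^{2/\beta-\alpha})=o(n^{2/\gamma})$. For $\beta<1$, their contribution to $\bar X_n$ has variance $O(n^{1-2\beta}\tau^{2-\alpha})=o(b_n^2)$. So $(\hat Z_n,U_n)$ is $\mathcal G_n$-measurable up to $o_{\mathbb P}(1)$.

By (9), $B_n$ is tight with continuous limits, and the terms $M_{n,j}$ with $j\ge1$ are negligible. Let $I$ be an interval with endpoints $\xi+sb_n<\xi+tb_n$. Then

$$\big|\mathbb P(X_i\in I|\mathcal G_n\vee\mathcal F_{i-1})-\mathbb P(X_i\in I|\mathcal F_{i-1})\big|\le\pi+\mathbf 1_{|\varepsilon_i|>\tau},$$

and the sum of the right side over $i\le n$ is $O_{\mathbb P}(\log^\alpha n)$. We may therefore replace the increment of $M_{n,0}$ over $I$ by the martingale with differences $\mathbf 1_{X_i\in I}-\mathbb P(X_i\in I|\mathcal G_n\vee\mathcal F_{i-1})$.

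Write $G(I)$ for the increment of a function $G$ over $I$. Up to $o_{\mathbb P}(nb_n)$, the conditional variance of this martingale is

$$\sum_{i=1}^n\mathbb P(X_i\in I|\mathcal F_{i-1})=nF(I)+N_n(I)+\sum_{1\le j<J}M_{n,j}(I)=nb_n\big[f(\xi)(t-s)+o_{\mathbb P}(1)\big].$$

Here we used (9) and (13) with $r=1$. For disjoint intervals, the conditional covariance is $O(nb_n^2)$.

The differences are bounded and $nb_n\to\infty$, so the martingale central limit theorem [3] applies. It applies equally under $\mathbb P(\cdot|A_n)$ for any events $A_n\in\mathcal G_n$ with $\liminf\mathbb P(A_n)>0$. Indeed, such conditioning preserves both the martingale property and convergence in probability. The limit does not depend on $(A_n)$, which proves the independence. □

6.2. *Proofs.* The $X_i$ are almost surely distinct, so $|F_n(\xi_{n,p})-p|\le1/n$. For large $n$ we have $\sup_p|\Delta|\le C|F_n-F|_{0,K}$. Taylor's formula and (4) give, uniformly in $p\in[p_0,p_1]$,

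$$f(\xi)\Delta=-(F_n-F)(\xi+\Delta)+O(\Delta^2+n^{-1}) \tag{20}$$

and

$$\begin{aligned}f(\xi)R_n^*(p)={}&-\frac{f'(\xi)}2\big(\Delta-\mathbf 1_{\beta<1}\bar X_n\big)^2-\frac{\Delta\,(N_n^*)'(\xi)}n-\frac{M_n(\xi+\Delta)-M_n(\xi)}n\\&+O\big(|\Delta|^3+n^{-1}\Delta^2|N_n|_{2,K}+n^{-1}\big).\end{aligned} \tag{21}$$

For $\beta<1$, (20) also yields

$$\Delta-\bar X_n=O\big(\Delta^2+|\Delta\bar X_n|+n^{-1}(1+|N_n^*|_{0,K}+|M_n|_{0,K})\big). \tag{22}$$

PROOF OF THEOREM 3. (i) By Lemmas 2 and 4, $\sup_p|\Delta|$ and $|N_n|_{2,K}/n$ are $O_{\rm a.s.}(b_nn^\eta)$, and $|N_n^*|_{2,K}/n=O_{\rm a.s.}(c_nn^\eta)$. If $\beta<1$, it follows that $\bar X_n=O_{\rm a.s.}(b_nn^\eta)$, and (22) gives $\sup_p|\Delta-\bar X_n|=O_{\rm a.s.}(c_nn^\eta)$. Insert these bounds and (10) into (21). Since $\eta$ is arbitrary, we obtain

$$\sup_p|R_n^*(p)|=O_{\rm a.s.}\big[n^\eta\big(b_nc_n+\sqrt{b_n/n}\big)\big],$$

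which is (i).

(ii) By Lemma 6, (20) and (22), $\Delta/b_n=U_n+o_{\mathbb P}(1)$. If $\beta<1$, we also have $\Delta-\bar X_n=O_{\mathbb P}(c_n)$, so the first term of (21) is $o_{\mathbb P}(b_nc_n)$. Hence (21) has the asserted form, with

$$Q_n=-U_n\hat Z_n'(\xi)-\tfrac12\mathbf 1_{\beta>1}f'(\xi)U_n^2+o_{\mathbb P}(1),\qquad G_n=-B_n(\Delta/b_n)+o_{\mathbb P}(1).$$

Lemma 6 and the continuous mapping theorem complete the proof.

(iii) The variable $U$ is stable and nondegenerate. If $\lambda=(1+\theta)/2$, the limit of $n^\lambda R_n^*(p)$ is conditionally normal with almost surely positive variance. Otherwise it is $U$ times a linear form in the independent stable variables $Z^\pm$, and (3) says that this form is nondegenerate. In both cases there is no atom at zero. So $\mathbb P(|R_n^*(p)|>n^{-\lambda-\eta})\to1$, and these events occur infinitely often with probability one. Together with (i), this proves the claim. □

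PROOF OF THEOREM 4. Put $s=\beta-1/2$, so that $\lambda_0=\min\{3s,(1+s)/2\}$. Suppose that $\mathbb E|\varepsilon|^\alpha<\infty$ for some $\alpha\ge2$. Lemma 2 and (20)–(22) remain valid. Since $\mathbb E(a_l\varepsilon)^2=O(l^{-2\beta})$, Lemma 3 holds with $p=2$ and with $2\beta$ in place of $\gamma$. Hence (13) holds for $r=1$ and $r=2$, with exponents $1-s$ and $\max(1/2,1-2s)$.

In the proof of (14), take $1\le p\le2$ with $p<\alpha\beta$, and use $(|y|\wedge y^2)^p\le|y|^{\min(\alpha,2p)}$. This gives (14) with exponent $\max\{1/2,1/(\alpha\beta)\}$. The proof of Theorem 3(i) now yields

$$\sup_p|R_n^*(p)|=O_{\rm a.s.}\big[n^\eta\big(n^{-\lambda_0}+n^{-s-1+1/(\alpha\beta)}\big)\big].$$

The second term exceeds the first exactly when

$$\frac1{\alpha\beta}>\max\Big(1-2s,\ \frac{1+s}2\Big). \tag{23}$$

For $\alpha\ge2$, this is equivalent to $\alpha<\alpha_0(\beta)$. Part (i) follows.

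In (ii), (23) holds, so $1<\gamma=\alpha\beta<2$. The decomposition in Lemma 5 remains valid, and (15) with $q=1$ gives $|E_n|_2=O_{\mathbb P}(n^{1-2s})$. Also $\sum_{k=1}^n\varepsilon_k=O_{\mathbb P}(\sqrt n)$. By (23), $\hat Z_n=n^{-1/\gamma}N_n^*\Rightarrow Z$ in $C^2(K)$. Since $1-1/\gamma>s$, relations (9) and (21)–(23) give

$$n^{s+1-1/\gamma}f(\xi)R_n^*(p)=-(n^s\bar X_n)\,\hat Z_n'(\xi)+o_{\mathbb P}(1).$$

The first factor has a nondegenerate normal limit. By (3), the second has a nondegenerate stable limit. Their product is therefore bounded away from zero in probability. Since $s+1-1/\gamma<\lambda_0$, part (ii) follows. □

PROOF OF THEOREM 5. By the definition of $R_n$ and Lemma 5,

$$T_n^*=-\int\big[n(F_n-F)-D_{n,1}+\Gamma_n+E_n\big]\,d\mu+n\int R_n(p)\,w(dp).$$

By the proof of Theorem 3(i), the last term is $O_{\rm a.s.}(n^{1-2\theta+\eta}+n^{(1-\theta)/2+\eta})$.

In case (i), $\gamma_2>\max(\alpha,\gamma)$. Hence $1-2\theta$, $1-2d/\alpha$, $1/2$ and $\kappa_3$ are all less than $1-2d/\gamma_2=1/\gamma_2$. By Theorem 2(i) with $r=3$,

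$$T_n^*=-\int D_{n,2}\,d\mu+o_{\mathbb P}(n^{1/\gamma_2}),$$

and Theorem 2(iii) applies.

In case (ii), $d>1/2$, so $d/\alpha\ge\theta>1/4$. The last term and $E_n$ are then $o_{\mathbb P}(\sqrt n)$. By Lemmas 3 and 5, the remaining terms form a sum that satisfies Hannan's condition. □
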